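# Short concentration proofs for graph subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning on massive graphs is slowed by a few nodes of very high degree, and a natural remedy is to drop most of their edges at random. The offline sparsification theorem of Huang et al. (2025) asserts that the Laplacian quadratic form then has a subgaussian tail with the absolute constant 8. That statement is false on a star, so it cannot be proved at full strength. In this paper, we give a proof of a few lines in which 8 is replaced by the asymptotically optimal constant. This yields the theorem as stated for maximum degrees up to $2\bar q^2\log\bar q$, where $\bar q$ is the sampling threshold, and the factor 2 cannot be increased. For a modified sampler, the stated inequality holds on every graph and follows directly from Hoeffding's lemma.

## 1 Introduction

Graphs used in search and recommendation often contain *influencers*, nodes whose degree is far above the average. These nodes dominate the cost of local methods such as approximate personalized PageRank (Andersen et al., 2006). Huang et al. (2025) propose to thin the edges at every node of degree above $\bar q$, and to reweight the surviving edges so that the normalized Laplacian stays unbiased. Their main result for this sparsifier (their Theorem 3.1) states that, for every vector $x$,

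$$
\Pr\big(|x^T\tilde L_Ix-x^TL_Ix|\ge\epsilon\big)\le 2\min\Big\{e^{-\frac{\epsilon^2}{8\|x\|_\infty^2\|x\|_2^2}},\ e^{-\frac{\epsilon^2}{8\|x\|_\infty^4|\mathcal S_I|}}\Big\}. \tag{$\star$}
$$

Here $\mathcal S_I$ is the set of influencer edges, and $L_I,\tilde L_I$ are the corresponding parts of the Laplacian before and after sampling.

In this work, we look for a simpler proof of $(\star)$. **In its stated generality, $(\star)$ is false** (Section 3.1), so we prove corrected forms of it and show how far they can be pushed. All our upper bounds use one observation: if each edge is assigned to its endpoint $j$ of lower degree, then the normalization by $d_j$ cancels the number of edges assigned to $j$.

**Contributions.** The proofs are self-contained and use no lemma of Huang et al.

- For the original sampler, we prove $(\star)$ for all graphs, vectors and deviations, with 8 replaced by an explicit constant $C$ (Theorem 3.1). Stars show that $C$ is asymptotically optimal (Theorem 3.2).
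- We obtain $(\star)$ unchanged when $d_{\max}\le2\bar q^2\max\{2,\log\bar q\}$. For $\bar q\ge2$, we also obtain it under two conditions that the original argument uses implicitly (Theorem 3.3).
- We give a modified sampler for which $(\star)$ holds with no restriction (Theorem 4.1). It can leave a node of degree $d$ with at most $\sqrt d$ influencer edges in expectation, which is optimal up to a factor $O(\sqrt{\log d})$ (Theorem 4.2).

### 1.1 Related works

#### 1.1.1 Applications.

**Online node labeling.** The regret bounds of Rakhlin & Sridharan (2017) and Zhou et al. (2023) depend on the smoothness $y^TLy$ of a labeling $y$, which motivates $(\star)$. The closest work to ours is Huang et al. (2025) itself, and we know of no other proof or correction of $(\star)$. Their appendix already sums Bernoulli subgaussian parameters, as we do, in a lemma not used for $(\star)$. That lemma bounds $|L_{ij}|$ by 1, which leads to a factor $d_{\max}^2$ and gives only the $|\mathcal S_I|$ term.

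#### 1.1.2 Primary tool.

**Subgaussian bounds.** We use the lemma of Hoeffding (1963) and the standard proof of Bernstein's inequality. The logarithm in $C$ comes from an inequality of Kearns & Saul (1998), proved in full by Berend & Kontorovich (2013). We rederive it from the tangent bound of Jaakkola & Jordan (2000).

**Degree-based sampling.** Charging an edge to its lower-degree endpoint is a classical device (Chiba & Nishizeki, 1985). Spielman & Teng (2011) sample edges with probability inversely proportional to the smaller degree. Drawing a fixed number of edges at each node appears in Andoni et al. (2016), Sadhanala et al. (2016) and Jambulapati & Sidford (2018). Arora et al. (2006) keep matrix entries with probability proportional to their magnitude and round them to a common size. The sampler in Section 4 combines these ideas.

## 2 Using Laplacians under subsampling

**Notation.** Let $\mathcal G$ be a simple unweighted graph on $n$ nodes, none of them isolated. Denote its adjacency matrix by $A$, its degrees by $d_u$, and $D=\mathrm{diag}(d_u)$. For a sampled adjacency matrix $\tilde A$, set

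$$
L=I-D^{-1/2}AD^{-1/2},\qquad \tilde L=I-D^{-1/2}\tilde AD^{-1/2}.
$$

Fix a threshold $1\le\bar q<d_{\max}$. The set $\mathcal S_I$ consists of the edges with an endpoint of degree above $\bar q$, and only these are sampled. We list each of them once, as $e=(i,j)$ with $d_i\ge d_j$, breaking ties arbitrarily. Huang et al. use a larger index set, containing both orders of each edge. Our upper bounds therefore hold under their convention too, and our counterexamples apply under both.

For $x\ne0$, write

$$
Z=x^T(\tilde L-L)x=x^T\tilde L_Ix-x^TL_Ix,\qquad V=\min\{\|x\|_\infty^2\|x\|_2^2,\ \|x\|_\infty^4|\mathcal S_I|\}.
$$

Then $(\star)$ reads $\Pr(|Z|\ge\epsilon)\le2e^{-\epsilon^2/(8V)}$. All logarithms are natural.

**Owners.** Call $j$ the *owner* of $(i,j)\in\mathcal S_I$, and let $\mathcal J$ be the set of owners. Node $j$ owns at most $d_j$ edges. Since $|\mathcal J|\le|\mathcal S_I|$,

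$$
\|x\|_\infty^2\sum_{j\in\mathcal J}x_j^2\le V. \tag{1}
$$

## 3 Independent influencer sparsification

The sampler analyzed by Huang et al. (2025, Appendix B.2) keeps each $e=(i,j)\in\mathcal S_I$ independently with probability $p_e=\bar q/d_i$, and gives it weight $1/p_e$. If $\xi_e$ indicates that $e$ is kept, then

$$
Z=\sum_{e\in\mathcal S_I}a_e(\xi_e-p_e),\qquad a_e=-\frac{2x_ix_j}{\bar q}\sqrt{\frac{d_i}{d_j}}. \tag{2}
$$

### 3.1 Star graphs

Can the constant in $(\star)$ be independent of the degrees? Consider the star with center $0$ and leaves $1,\dots,d$. Take $d=400$, $\bar q=2$ and $x=\mathbf e_0+\mathbf e_1$, so that $V=2$. By (2), $|Z|=19.9$ whenever the edge $(0,1)$ is kept. Thus

$$
\Pr(|Z|\ge19.9)=\frac1{200},\qquad\text{whereas }(\star)\text{ gives the bound }\ 2e^{-19.9^2/16}<10^{-10}.
$$

**Unit vectors.** The failure persists for $\|x\|_2=1$ and $\epsilon=1$. Fix $\bar q\ge2$, and let $n=d+1$ and $x=\mathbf 1/\sqrt n$. If $N$ edges are kept, then $|Z|=2\sqrt d\,|N-\bar q|/(\bar qn)$. Put $m=\lceil\bar q+\bar qn/(2\sqrt d)\rceil$. For large $d$ we have $m\le d$, and

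$$
\Pr(|Z|\ge1)\ge\Pr(N\ge m)\ge(\bar q/d)^m=e^{-O(\sqrt d\log d)}.
$$

Both terms of the minimum in $(\star)$ are $e^{-\Omega(d)}$, so each fails separately.

### 3.2 Concentration bounds

**Theorem 3.1 (Offline sparsification).** *For the independent sampler, every graph, every $x\ne0$ and every $\epsilon>0$, each of the events $Z\ge\epsilon$ and $Z\le-\epsilon$ has probability at most $e^{-\epsilon^2/(CV)}$, where*

$$
C=\frac{4d_{\max}}{\bar q^2\max\{2,\log(d_{\max}/\bar q)\}}.
$$

*In particular, $(\star)$ holds as stated whenever $d_{\max}\le2\bar q^2\max\{2,\log\bar q\}$.*

The proof (Appendix B.1) groups the terms of (2) by owner and applies one Chernoff bound. It gives both terms of the minimum at once. It needs no sign condition, no spectral estimate and no restriction on the Chernoff parameter.

Another version of Huang et al. (2025) has, in place of $(\star)$, the one-sided bound $\exp(-\epsilon^2\bar q^2/(d_{\max}^2\|x\|_\infty^4|\mathcal S_I|))$. Theorem 3.1 implies that bound on every graph, because $C\le2d_{\max}/\bar q^2\le d_{\max}^2/\bar q^2$.

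**Theorem 3.2 (Optimality of the constant).** *Suppose that on the star with $d\ge2\bar q$ leaves, the independent sampler satisfies $(\star)$ for all $x$ and $\epsilon$, with 8 replaced by $C'>0$. Then*

$$
C'\ge\frac{4d}{\bar q^2\log(d/\bar q)}\Big(\frac{d-\bar q}{d+1}\Big)^2.
$$

The ratio of this lower bound to $C$ tends to 1 as $d/\bar q\to\infty$. The bound increases with $d$ for $d\ge e\bar q$, and at $d=(2+\delta)\bar q^2\log\bar q$ it tends to $8+4\delta$ as $\bar q\to\infty$. So for fixed $\delta>0$ and large $\bar q$, $(\star)$ fails on every star with at least $(2+\delta)\bar q^2\log\bar q$ leaves.

Next, we remove the dependence on $d_{\max}$ for moderate deviations. Let

$$
B=\frac1{\bar q}\max_{(i,j)\in\mathcal S_I}\sqrt{d_i/d_j}
$$

be the largest magnitude that a reweighted entry of $\tilde L$ can take.

**Theorem 3.3 (Moderate deviations).** *For the independent sampler, every graph, every $x\ne0$ and every $\epsilon>0$,*

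$$
\Pr(|Z|\ge\epsilon)\le2\exp\Big(-\min\Big\{\frac{\bar q\epsilon^2}{16V},\ \frac{\epsilon}{4B\|x\|_\infty^2}\Big\}\Big).
$$

*In particular, if $\bar q\ge2$ and $B\le1$, then $(\star)$ holds for all $0<\epsilon\le2\|x\|_2^2$.*

The conditions on $B$ and $\epsilon$ locate two gaps in the original argument. First, it bounds each reweighted term by $\|x\|_\infty^2$ using $|L_{ij}|\le1$, where $|\tilde L_{ij}|\le1$ is needed. Second, its Chernoff parameter is admissible only for deviations up to $2x^TL_Ix$, which that argument bounds by $2\|x\|_2^2$.

## 4 Sparsification with node-wise sampling

We now keep $(\star)$ intact and change the sampler, so that each owner chooses among its own edges.

> **Algorithm 1** OwnerSample$(\mathcal G,\bar q,k)$
>
> 1. Let $\tilde A$ be $A$ with the edges of $\mathcal S_I$ removed.
> 2. **For** each $j\in\mathcal J$ and $r=1,\dots,k$, independently:
>    - Draw at most one edge owned by $j$, choosing $(i,j)$ with probability $1/\sqrt{d_id_j}$.
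>    - If $(i,j)$ is drawn, add $\sqrt{d_id_j}/k$ to $\tilde A_{ij}$ and $\tilde A_{ji}$.
> 3. **Return** $\tilde A$.

The draw is well defined, since $j$ owns at most $d_j$ edges and each has probability at most $1/d_j$.

### 4.1 Analysis

The proofs are in Appendix C.

**Theorem 4.1 (The stated bound on every graph).** *For every graph and integer $k\ge1$, Algorithm 1 satisfies $\mathbb E\tilde L=L$ and*

$$
\Pr(|Z|\ge\epsilon)\le2e^{-k\epsilon^2/(8V)}\qquad\text{for all }x\ne0,\ \epsilon>0.
$$

*It keeps at most $kn$ influencer edges, and a node $u$ meets at most $k\sqrt{d_u}$ of them in expectation.*

With $k=1$ this is exactly $(\star)$. The price is that an influencer may retain $\sqrt{d_u}$ edges rather than $\bar q$. Almost all of that price is unavoidable.

**Theorem 4.2 (Influencers must keep many edges).** *Let $L$ be the Laplacian of the star with $d\ge8$ leaves. Let $\tilde L$ be any random symmetric matrix with unit diagonal and $\mathbb E\tilde L=L$. If $(\star)$ holds for all $x$ and $\epsilon$, then the expected number of leaves $j$ with $\tilde L_{0j}\ne0$ is at least $\frac15\sqrt{d/\log d}$.*

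No independence is assumed here. So $(\star)$ also fails on large stars for every unbiased sampler that keeps at most $\bar q$ neighbors of each influencer.

## 5 Applications

### 5.1 Label smoothness

Huang et al. allow sparsification to add $\epsilon n$ to the smoothness of a labeling. For a fixed labeling, this allowance is valid with high probability on every graph.

**Corollary 5.1.** *Fix $y\in\{-1,1\}^n$ and $\epsilon>0$. The event $|y^T\tilde Ly-y^TLy|\ge\epsilon n$ has probability at most*

$$
2\exp\big(-\min\{\bar q\epsilon^2n/16,\ \bar q\epsilon\sqrt n/4\}\big)
$$

*for the independent sampler, and at most $2e^{-k\epsilon^2n/8}$ for Algorithm 1.*

This follows from Theorems 3.3 and 4.1 with $\|y\|_\infty=1$, $V\le n$ and $B\le\sqrt n/\bar q$.

## 6 Discussion

**Fixed vectors and spectral bounds.** Our bounds concern one vector at a time. The uniform spectral corollary that Huang et al. draw from $(\star)$ is also false. Consider the independent sampler on a star with $d\ge4\bar q^2$. If no edge is kept, then $\|(\tilde L-L)\mathbf e_0\|_2=1$. Otherwise $\tilde L-L$ has an entry of magnitude $(1-\bar q/d)\sqrt d/\bar q\ge1$. Hence $\|\tilde L-L\|_2\ge1$ for every outcome. We make no claim about the online convergence and regret theorems of that paper.

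**Normalizing by the sampled degrees.** Replacing $D$ by the degrees of $\tilde A$ does not rescue $(\star)$ for the independent sampler. On a star with $N$ kept edges, the off-diagonal entries would sum to $-2\sqrt N$ instead of $-2\sqrt d$. Take $s$ disjoint copies of a fixed star with $d>\bar q$, and $x=\mathbf 1$. The deviation is then of order $s$ by the law of large numbers, while $(\star)$ requires order $\sqrt s$.

**Extension to weighted graphs.** With edge weights at most $w$ and weighted degrees, $a_e$ gains a factor $A_{ij}$. Since $\sum_iA_{ij}^2\le wd_j$, the proof of Theorem 3.1 gives its tail bound with $wC$ in place of $C$.

## A Classical facts about subgaussianity

If $\log\mathbb Ee^{\lambda Z}\le s\lambda^2/4$ for all real $\lambda$, then Markov's inequality at $\lambda=\pm2\epsilon/s$ gives the Chernoff bound

$$
\Pr(Z\ge\epsilon)\le e^{-\epsilon^2/s},\qquad\Pr(Z\le-\epsilon)\le e^{-\epsilon^2/s}. \tag{3}
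$$

**Lemma A.1 (Hoeffding).** *If $X$ lies in an interval of length $w$, then $\log\mathbb Ee^{t(X-\mathbb EX)}\le w^2t^2/8$ for all real $t$.*

*Proof.* The left side and its derivative vanish at $t=0$. Its second derivative is the variance of $X$ under an exponentially tilted law, which is at most $w^2/4$. ∎

The next lemma only supplies the logarithm in $C$. Without it, the proof in B.1 runs with $\ell\equiv2$ and gives the constant $2d_{\max}/\bar q^2$.

**Lemma A.2 (Kearns–Saul).** *Let $\xi$ be Bernoulli with mean $p\in(0,1)$, and let $\ell(p)=\max\{2,\log(1/p)\}$. Then $\log\mathbb Ee^{t(\xi-p)}\le t^2/(4\ell(p))$ for all real $t$.*

*Proof.* For $p\ge e^{-2}$ this is Lemma A.1. Otherwise put $h=\frac12\log\frac{1-p}p>0$. Then $\tanh h=1-2p$ and $\mathbb Ee^{t\xi}=e^{t/2}\cosh(h-t/2)/\cosh h$. The function $g(u)=\log\cosh\sqrt u$ is concave on $[0,\infty)$, because $g'(u)=\tanh(\sqrt u)/(2\sqrt u)$ decreases. Its tangent at $h^2$ gives

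$$
\begin{aligned}
\log\mathbb Ee^{t(\xi-p)}&=\tfrac t2\tanh h+g\big((h-\tfrac t2)^2\big)-g(h^2)\\
&\le\tfrac t2\tanh h+\frac{\tanh h}{2h}\Big(\frac{t^2}4-ht\Big)=\frac{(1-2p)t^2}{8h}.
\end{aligned}
$$

Finally, $\log(1-p)\ge-2p\ge-2p\log(1/p)$ for $p<e^{-2}$, so $2h\ge(1-2p)\log(1/p)$. ∎

## B Concentration results for independent sampling (Section 3)

### B.1 Offline sparsification

*Proof of Theorem 3.1.* Node $j$ owns at most $d_j$ edges, so (2) and (1) give

$$
\sum_ep_ea_e^2=\frac4{\bar q}\sum_{(i,j)\in\mathcal S_I}\frac{x_i^2x_j^2}{d_j}\le\frac4{\bar q}\|x\|_\infty^2\sum_{j\in\mathcal J}x_j^2\le\frac{4V}{\bar q}. \tag{4}
$$

The function $p\,\ell(p)$ is increasing, since it equals $p\log(1/p)$ up to $e^{-2}$ and $2p$ afterwards. Also $p_e\ge p_*:=\bar q/d_{\max}$. By independence, Lemma A.2 and (4),

$$
\log\mathbb Ee^{\lambda Z}\le\frac{\lambda^2}4\sum_e\frac{p_ea_e^2}{p_e\ell(p_e)}\le\frac{\lambda^2}4\cdot\frac{4V}{\bar q\,p_*\ell(p_*)}=\frac{CV\lambda^2}4.
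$$

Now (3) gives the tail bounds.

For the last claim, if $d_{\max}\le4\bar q^2$, then $C\le2d_{\max}/\bar q^2\le8$. If $4\bar q^2<d_{\max}\le2\bar q^2\log\bar q$, then $\log(d_{\max}/\bar q)\ge\log\bar q$, and again $C\le8$. ∎

### B.2 Optimality of the constant

*Proof of Theorem 3.2.* Take $x=\mathbf 1$, so that $V\le d+1$. With probability $(\bar q/d)^d$ every edge is kept, and then $|Z|=2\sqrt d\,(d-\bar q)/\bar q$ by (2). Apply the assumed bound at this value of $\epsilon$ and take logarithms:

$$
\frac{4d(d-\bar q)^2}{\bar q^2C'(d+1)}\le d\log\frac d{\bar q}+\log2\le(d+1)\log\frac d{\bar q}.
$$

Rearranging gives the claim. ∎

### B.3 Moderate deviations

*Proof of Theorem 3.3.* For $|t|\le1$,

$$
\log\mathbb Ee^{t(\xi_e-p_e)}=\log\big(1+p_e(e^t-1)\big)-p_et\le p_e(e^t-1-t)\le p_et^2.
$$

Put $\lambda=\min\{\bar q\epsilon/(8V),\ 1/(2B\|x\|_\infty^2)\}$. Since $|a_e|\le2B\|x\|_\infty^2$, we have $|\lambda a_e|\le1$. By independence and (4),

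$$
\log\mathbb Ee^{\pm\lambda Z}\le4\lambda^2V/\bar q\le\lambda\epsilon/2.
$$

Markov's inequality gives $\Pr(|Z|\ge\epsilon)\le2e^{-\lambda\epsilon/2}$, which is the first claim.

Now let $\bar q\ge2$, $B\le1$ and $\epsilon\le2\|x\|_2^2$. We always have $|Z|\le\sum_e|a_e|\le2\|x\|_\infty^2|\mathcal S_I|$, so we may assume that $\epsilon$ is at most this value. Then $\epsilon\|x\|_\infty^2\le2V$, and both entries of the minimum in the theorem are at least $\epsilon^2/(8V)$. ∎

## C Concentration results for node-wise sampling (Section 4)

### C.1 The stated bound on every graph

*Proof of Theorem 4.1.* Each of the $k$ draws at $j$ adds expected weight $1/k$ to each edge owned by $j$, so $\mathbb E\tilde L=L$.

A draw at $j$ contributes either $0$ or $-2x_ix_j/k$, for some $i$, to $x^T\tilde Lx$. This contribution lies in an interval of length $4|x_j|\|x\|_\infty/k$. The draws are independent, so Lemma A.1 and (1) give

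$$
\log\mathbb Ee^{\lambda Z}\le k\sum_{j\in\mathcal J}\frac{\lambda^2}8\cdot\frac{16x_j^2\|x\|_\infty^2}{k^2}\le\frac{8V}k\cdot\frac{\lambda^2}4.
$$

Now (3) gives the tail bound.

There are at most $kn$ draws. The expected number that select an edge at $u$ is at most $k\sum_{v\sim u}(d_ud_v)^{-1/2}\le k\sqrt{d_u}$. ∎

### C.2 Influencers must keep many edges

*Proof of Theorem 4.2.* Fix a leaf $j$, and let $Y=-\tilde L_{0j}$, which has mean $\mu=d^{-1/2}$. For $x=\mathbf e_0+\mathbf e_j$ we have $Z=-2(Y-\mu)$ and $V\le2$. Hence $(\star)$ gives $\Pr(Y-\mu\ge t)\le2e^{-t^2/4}$ for all $t>0$. With $T=2\sqrt{\log d}$,

$$
\mathbb E(Y-\mu-T)_+\le\int_T^\infty\frac{2t}Te^{-t^2/4}\,dt=\frac2{d\sqrt{\log d}}\le\frac\mu2,
$$

because $d\log d\ge16$ for $d\ge8$. Take expectations in the pointwise inequality

$$
Y\le(\mu+T)\mathbf 1_{Y\ne0}+(Y-\mu-T)_+.
$$

Since $\mu\le T/4$, this yields

$$
\Pr(Y\ne0)\ge\frac\mu{2(\mu+T)}\ge\frac1{5\sqrt{d\log d}}.
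$$

Summing over the $d$ leaves completes the proof. ∎
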